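\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cU}{{\mathcal U}}
\DeclareMathOperator{\DC}{DisCoord}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}

\begin{document}

\title[Discoordination and Change of Characteristic]
{Discoordination and Change of Characteristic in Linear Information Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

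\begin{abstract}
We ask how well random variables that are linear over $\F_p$ can be
imitated by random variables that are linear in another characteristic.
We allow arbitrary, non-linear couplings, and measure the error by
conditional entropies. The least error per copy, in bits, is the
{\em cost} of changing characteristic.

We show that this cost is governed by the {\em discoordination}, $D$, of
Friedman and Tootooni. For $m$ variables the cost lies between
$D/(6m2^m)$ and $D\log_2p$, so it vanishes exactly when the corresponding
subspaces are coordinated. For three variables it lies between $D/6$ and
$2D$, for every $p$.

We then determine the cost exactly for a class of sources of very high
rate. If there are more than $2p^{30}$ disjoint sets of variables, the
removal of any one of which leaves independent variables, then the cost
equals $D\log_2p$. The number of sets required cannot be lowered below
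$\sqrt p$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In linear information theory one represents random variables by subspaces
$A_1,\ldots,A_m$ of a vector space. Friedman and Tootooni \cite{FT} call
the subspaces {\em coordinated} if one basis of the ambient space contains
a basis of each of them. The {\em discoordination} counts how many vectors
the best basis falls short. They prove that any three subspaces split into
a coordinated part and copies of a single example, which in terms of
random variables is
\begin{equation}\label{eq_xor}
x,\quad y,\quad x+y,
\end{equation}
with $x,y$ independent and uniform in the field. The number of copies is
the discoordination.

This theorem reads the same over every field, and we ask whether the field
can be recovered from the random variables at all. For coordinated
subspaces it cannot. There each variable is a list of independent uniform
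symbols, and a long string of bits can be rewritten as a string of ternary
digits with negligible error. In \eqref{eq_xor} the field is likewise
invisible to entropies, and to the dimension of any expression in $+$ and
$\cap$, since changing the field only rescales these numbers. We show that
the joint distribution nonetheless remembers the characteristic, that it
does so robustly, and that for any number of variables this happens
precisely when the discoordination is positive.

We first describe the results informally; the precise statements are in
Section~\ref{se_main}. All logarithms are to base $2$.

\subsection{Main Results}

Say that $m$ users hold random variables $X=(X_1,\ldots,X_m)$ that are
linear over $\F_p$. They wish to exchange these for variables
$Y=(Y_1,\ldots,Y_m)$ that are linear over a finite field of another
characteristic. We may choose $Y$, and couple it to $X$ in any way, and we
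pay
\begin{equation}\label{eq_error}
\sum_{i=1}^m\bigl(H(Y_i|X_i)+H(X_i|Y_i)\bigr),
\end{equation}
the information that the users must be told plus the information that they
lose. Let $\Cost(X)$ be the least payment per copy when many independent
copies of $X$ are exchanged at once, and let $D$ be the discoordination of
$X$.

There is an obvious strategy: discard $D$ symbols, so that what remains is
coordinated, and rewrite it in the new alphabet. This costs $D\log p$. We
prove the following.
\begin{enumerate}
\item For any $m$ we have $\Cost(X)\ge D/(6m2^m)$. Hence a change of
characteristic is free iff $X$ is coordinated. A factor exponential in $m$
is unavoidable.
\item For $m=3$ we have $D/6\le\Cost(X)\le 2D$. So each unit of
discoordination costs a bounded number of bits, however large $p$ is. We
also find the distance between any two linear triples of different
characteristics, up to absolute multiplicative and additive constants.
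\item Suppose that there are $t\ge3$ disjoint sets of users such that
removing any one set leaves independent variables. Then
$$
\Cost(X)\ge D\,\min\bigl(\log p,\ \lfloor\log(t-1)\rfloor/30\bigr),
$$
with no dependence on $m$. For $t>2p^{30}$ the obvious strategy is
therefore exactly optimal.
\end{enumerate}
For example, take $m\ge3$ uniform symbols of $\F_p$ subject only to having
sum zero. Their cost is $\log\min(m,p)$ up to absolute constant factors,
and it is exactly $\log p$ once $m>2p^{30}$.

\subsection{Historical Context}

The characteristic is well known to matter in network coding \cite{DFZ},
and there are rank inequalities that hold only in some characteristics
\cite{BKL}. These results rest on configurations, such as the Fano plane,
whose {\em entropies} cannot be realized over all fields. Our question
concerns the random variables themselves, and it is already nontrivial for
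three of them. In a related direction, Sun \cite{Sun} shows that the
capacity of a computation problem attached to four subspaces can depend on
their cross-ratio, which dimensions do not detect.

The minimum of \eqref{eq_error} over couplings is, up to a factor
depending on $m$, the intrinsic Kolmogorov--Sinai distance of Matveev and
Portegies \cite{MP}. They showed that sources with equal entropies need
not be asymptotically equivalent in this distance. By (1), linear sources
of different characteristics can be asymptotically equivalent only if both
are coordinated.

The closest earlier result that we know of is due to Sanders
\cite[Proposition~1.2]{San}. Let $f\colon G\to G'$ be an injection between
finite abelian groups of coprime orders. He shows that the probability
that $f(x+y)=f(x)+f(y)$ is exponentially small in the number of invariant
factors of $G$. For copies of \eqref{eq_xor} on both sides, our lower
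bound is an entropy counterpart of this result. Section~\ref{se_sum}
follows his plan, which combines the Balog--Szemer\'edi--Gowers theorem
with Bukh's bound on sums of dilates \cite{Bukh}. Entropy versions of
these two tools are known \cite{Tao,GGMT,GGMT2}, and we include proofs of
the forms that we need. Our upper bounds use the link between carries and
approximate homomorphisms; see \cite{DSS} and Lovett's example in
\cite{San}.

What is new here is the treatment of arbitrary linear sources, where a
good coupling need not resemble a homomorphism; the identification of
discoordination as the only obstruction; and the growth with $t$, and the
exact value, in (3).

\subsection{Organization of this Article}

Section~\ref{se_notation} fixes notation and quotes what we use from
\cite{FT}, and Section~\ref{se_main} states the main theorems.
Section~\ref{se_sum} proves the one inequality in which the characteristic
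plays a role, and Section~\ref{se_couplings} constructs couplings.
Sections~\ref{se_three}, \ref{se_any}, and~\ref{se_check} prove (2), (1),
and (3), respectively. Section~\ref{se_conclusion} lists open questions.

\section{Basic Notation and Conventions Regarding Sources}
\label{se_notation}

We write $[m]=\{1,\ldots,m\}$ and $\Z_N=\Z/N\Z$, and $I^c$ for the
complement of $I\subset[m]$. Entropy is applied only to random variables
with finitely many values. Two random variables are {\em equivalent} if
each is a function of the other.

\subsection{Sources and Their Distance}

A {\em source} is a tuple $X=(X_1,\ldots,X_m)$ of jointly distributed
random variables, each considered up to equivalence. The {\em product} of
sources $X,X'$ has $i$-th variable $(X_i,X'_i)$, with $X,X'$ independent.
We write $X^n$ for the product of $n$ copies of $X$.

\begin{notation}\label{no_ab}
Given a coupling of sources $X$ and $Y$, each with $m$ variables, we set
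$$
a_i=H(Y_i|X_i),\quad b_i=H(X_i|Y_i),\quad
a=\sum_ia_i,\quad b=\sum_ib_i,\quad \epsilon=a+b .
$$
We call $\epsilon$ the {\em error} of the coupling, and let $\dist(X,Y)$
be its minimum over all couplings.
\end{notation}

By gluing couplings and using $H(U|W)\le H(U|V)+H(V|W)$, one sees that
$\dist$ satisfies the triangle inequality. By taking independent
couplings, one sees that it is subadditive under products.

\subsection{Two Entropy Inequalities}

We use two standard consequences of submodularity. First, if $W$ is a
function of $U$ and also a function of $V$, then
\begin{equation}\label{eq_submod}
H(W)+H(U,V)\le H(U)+H(V).
\end{equation}
Second, if $U,V$ are independent given $K$, then every $W$ satisfies
\begin{equation}\label{eq_common}
H(W|K)\le H(W|U)+H(W|V).
\end{equation}
Indeed, \eqref{eq_submod} applied to $(W,U)$ and $(W,V)$, conditionally on
$K$, gives
$$
H(W|K)+H(U|K)+H(V|K)\le H(W,U|K)+H(W,V|K),
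$$
so that $H(W|K)\le H(W|U,K)+H(W|V,K)$.

\subsection{Linear Sources}

Let $A_1,\ldots,A_m$ be subspaces of a finite-dimensional $\F_p$-vector
space $\cU$, and let $s$ be uniform in the dual space $\cU^*$. For a
subspace $A\subset\cU$ let $X[A]$ be the restriction of $s$ to $A$. We
call $X=(X[A_1],\ldots,X[A_m])$ an {\em $\F_p$-linear source}. A source
that is linear over $\F_{p^e}$ is also linear over $\F_p$, so we lose
nothing by working only with prime fields.

We have $H(X[A])=\dim(A)\log p$, and $X[A+A']$ is equivalent to
$(X[A],X[A'])$. By the dimension formula, $X[A]$ and $X[A']$ are
independent given $X[A\cap A']$. For $I\subset[m]$ we set
$$
A_I=\bigcap_{i\in I}A_i,\qquad A^I=\sum_{i\in I}A_i,
$$
with $A_\emptyset=\cU$ and $A^\emptyset=0$. The subspaces of a second
linear source, $Y$, will be called $B_1,\ldots,B_m$.

Sums and intersections behave well under arbitrary couplings.

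\begin{lemma}\label{le_lattice}
Let $X,Y$ be coupled linear sources, over any two prime fields. Let
$A,A'\subset A^{[m]}$ and $B,B'\subset B^{[m]}$ be subspaces. Then each of
$$
H\bigl(Y[B+B']\bigm|X[A+A']\bigr),\qquad
H\bigl(Y[B\cap B']\bigm|X[A\cap A']\bigr)
$$
is at most $H(Y[B]\,|\,X[A])+H(Y[B']\,|\,X[A'])$. The same holds with the
two sources exchanged.
\end{lemma}
\begin{proof}
For sums this is the subadditivity of conditional entropy. For
intersections, apply \eqref{eq_common} with $U=X[A]$, $V=X[A']$,
$K=X[A\cap A']$, and $W=Y[B\cap B']$, which is a function of $Y[B]$ and a
function of $Y[B']$.
\end{proof}

\begin{definition}
For a finite abelian group $G$ and $m\ge3$, the {\em parity source}
$P_m(G)$ is a uniformly random $(g_1,\ldots,g_m)\in G^m$ with
$g_1+\cdots+g_m=0$.
\end{definition}

Note that $P_m(\F_p^k)=P_m(\F_p)^k$ is $\F_p$-linear, and that $P_3(\F_p)$
is \eqref{eq_xor}.

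\subsection{Coordination and Discoordination}\label{su_FT}

Following \cite{FT}, we set
$$
\DC(X)=\DC(A_1,\ldots,A_m)=
\min_E\sum_{i=1}^m\bigl(\dim(A_i)-|E\cap A_i|\bigr),
$$
where $E$ ranges over the linearly independent subsets of $\cU$. We call
$X$ {\em coordinated} if this number is $0$. In that case, sort the
vectors of a minimizing $E$ according to which $A_i$ contain them. This
gives independent uniform variables $K_I$, for $\emptyset\ne I\subset[m]$,
such that $X_i=(K_I)_{I\ni i}$.

We use three facts from \cite[Section~3]{FT}.
\begin{enumerate}
\item[(F1)] Discoordination is additive over direct sums. In particular
$\DC(X^n)=n\DC(X)$.
\item[(F2)] Three subspaces of discoordination $D$ are the direct sum of a
coordinated triple and $D$ copies of three distinct lines in a plane.
Hence an $\F_p$-linear source with three variables is the product of a
coordinated source and $P_3(\F_p^D)$.
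\item[(F3)] For any three subspaces $P,C,Q$,
\begin{multline*}
\DC(P,C,Q)=\dim\bigl(P\cap(C+Q)\bigr)\\
-\dim(P\cap C)-\dim(P\cap Q)+\dim(P\cap C\cap Q).
\end{multline*}
\end{enumerate}

\section{The Cost of Changing Characteristic, and Main Results}
\label{se_main}

Throughout this section $p$ and $q$ are distinct primes.

\begin{definition}
The {\em cost} of an $\F_p$-linear source $X$ with $m$ variables is
$$
\Cost(X)=\liminf_{n\to\infty}\ \frac1n\ \inf_Y\ \dist(X^n,Y),
$$
where $Y$ ranges over the linear sources with $m$ variables in all
characteristics other than $p$.
\end{definition}

Our lower bounds hold for each individual $n$ and $Y$.

\subsection{Any Number of Subspaces}

\begin{theorem}\label{th_any}
Let $X$ be $\F_p$-linear and $Y$ be $\F_q$-linear, each with $m$
variables. Then
$$
\DC(X)\le 6m2^m\dist(X,Y).
$$
Furthermore,
$$
\frac{\DC(X)}{6m2^m}\le\Cost(X)\le\DC(X)\log p .
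$$
In particular, $\Cost(X)=0$ iff $X$ is coordinated.
\end{theorem}

Example~\ref{ex_exponential} shows that $6m2^m$ cannot be replaced by
anything less than $\binom{m-1}{\lfloor(m-1)/2\rfloor}-1$.

\subsection{The Main Theorem Regarding Three Subspaces}

By (F2), a linear source with three variables is determined by its
characteristic and by eight numbers: $v_I(X)=H(K_I)$ for
$\emptyset\ne I\subset[3]$, where the $K_I$ describe the coordinated
factor, and $v_0(X)=\DC(X)\log p$. Let $v(X)\in\R^8$ be the vector of
these numbers.

\begin{theorem}\label{th_three}
Let $X$ be $\F_p$-linear and $Y$ be $\F_q$-linear, each with three
variables. Then
\begin{enumerate}
\item $\DC(X)\le6\dist(X,Y)$;
\item $\DC(X)/6\le\Cost(X)\le2\DC(X)$; and
\item setting $\Delta=\|v(X)-v(Y)\|_1+\DC(X)+\DC(Y)$, we have
$$
\Delta/20\le\dist(X,Y)\le3\Delta+36 .
$$
\end{enumerate}
\end{theorem}

We emphasize that $\dist$ and $v$ are measured in bits, while $\DC$ is a
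dimension. No factor of $\log p$ or $\log q$ multiplies the last two terms
of $\Delta$.

\subsection{Sources with Many Check Sets}

\begin{definition}
A {\em check set} of a linear source is a set $T\subset[m]$ such that the
subspaces $A_i$ with $i\notin T$ are linearly independent. Equivalently,
the variables $X_i$ with $i\notin T$ are independent.
\end{definition}

\begin{theorem}\label{th_check}
Let $X$ be an $\F_p$-linear source with $t\ge3$ pairwise disjoint check
sets, and let $Y$ be an $\F_q$-linear source with the same number of
variables. Then $\dist(X,Y)$ and $\Cost(X)$ are both at least
$$
\DC(X)\,\min\bigl(\log p,\ \lfloor\log(t-1)\rfloor/30\bigr).
$$
If $t>2p^{30}$, then
$$
\Cost(X)=\DC(X)\log p .
$$
\end{theorem}

\begin{example}
Let $X$ list the symbols of a uniformly random word in a cyclic code over
$\F_p$ of length $m$ and dimension $m-r$, where $1\le r\le m/3$. Any $r$
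consecutive positions form a check set, so we may take
$t=\lfloor m/r\rfloor$, and $\DC(X)=r$ by \eqref{eq_redundancy} below.
Hence if the rate of the code is close enough to $1$, in terms of $p$
alone, then its cost is exactly its redundancy, $r\log p$.
\end{example}

\begin{corollary}\label{co_parity}
For every $m\ge3$ and every prime $p$,
$$
\min\Bigl(\log p,\frac{\lfloor\log(m-1)\rfloor}{30}\Bigr)
\le\Cost\bigl(P_m(\F_p)\bigr)\le
\min\bigl(\log p,\ 2\log(m-1)\bigr).
$$
\end{corollary}

The source $P_t(\F_p)$ has discoordination $1$ and $t$ disjoint check
sets. So the lower bound in Theorem~\ref{th_check} is the best possible
function of $t$ and $p$, up to an absolute constant factor. Moreover, the
exact formula there can fail whenever $3\le t<1+\sqrt p$.

\section{An Inequality for Three Random Variables with Sum Zero}
\label{se_sum}

In this section $G$ is a finite $\F_p$-vector space and $G'$ is a finite
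abelian group of order prime to $p$. Multiplication by $p$ annihilates $G$
and permutes $G'$. This is the only way in which our lower bounds use the
characteristic.

\subsection{Dilates}

The next lemma uses the binary expansion argument of Bukh \cite{Bukh};
compare \cite{GGMT2}.

\begin{lemma}\label{le_dilates}
Let $\gamma=(g,h)$ be a random element of $G\times G'$, and let $\gamma'$
be an independent copy. For $c\in\Z$ set
$\delta(c)=H(\gamma+c\gamma')-H(\gamma)$. Then
$$
I(g;h)\le\bigl(3\delta(1)+2\delta(-1)\bigr)\log p .
$$
\end{lemma}
\begin{proof}
Note that $\delta(c)=I(\gamma';\gamma+c\gamma')\ge0$. Let $\gamma''$ be a
third independent copy. Adding an independent variable cannot decrease
entropy, so
$$
H(\gamma+cd\gamma'')\le H(\gamma+c\gamma'+cd\gamma'')
=H(\gamma+c\gamma')+I\bigl(\gamma'';\gamma+c(\gamma'+d\gamma'')\bigr).
$$
By data processing the last term is at most $\delta(d)$. Hence
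\begin{equation}\label{eq_mult}
\delta(cd)\le\delta(c)+\delta(d).
\end{equation}

Next, $\gamma+(c+1)\gamma'$ is a function of $(\gamma,\gamma')$ and a
function of $(\gamma+c\gamma'-\gamma'',\ \gamma'+\gamma'')$. These two
pairs together determine all three copies, so \eqref{eq_submod} gives
$$
H\bigl(\gamma+(c+1)\gamma'\bigr)\le
H(\gamma+c\gamma'-\gamma'')+\delta(1).
$$
The first term on the right equals
$H(\gamma+c\gamma')+I(\gamma'';\gamma+c\gamma'-\gamma'')$, and this mutual
information is at most $\delta(-1)$ by data processing. Hence
\begin{equation}\label{eq_add}
\delta(c+1)\le\delta(c)+\delta(1)+\delta(-1).
\end{equation}

Set $\tau=3\delta(1)+2\delta(-1)$. By \eqref{eq_add} we have
$\delta(2)\le2\delta(1)+\delta(-1)$ and $\delta(3)\le\tau$. By
\eqref{eq_mult} and \eqref{eq_add}, both $\delta(2c)$ and $\delta(2c+1)$
are at most $\delta(c)+\tau$. By induction,
$\delta(c)\le\tau\lfloor\log c\rfloor$ for all $c\ge2$.

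Finally, write $\gamma'=(g',h')$. Then $\gamma+p\gamma'=(g,h+ph')$, and so
$$
H(\gamma+p\gamma')\ge H(g)+H(h+ph'\,|\,g,h)=H(g)+H(h).
$$
Therefore $I(g;h)\le\delta(p)\le\tau\log p$.
\end{proof}

\subsection{The Inequality}

\begin{proposition}\label{pr_core}
Let $\Gamma_i=(g_i,h_i)$, for $i=1,2,3$, be random elements of
$G\times G'$ with $\Gamma_1+\Gamma_2+\Gamma_3=0$. Let $W$ be any random
variable, and set
$$
\sigma=I(\Gamma_1;\Gamma_2|W)+I(\Gamma_1;\Gamma_3|W)
+I(\Gamma_2;\Gamma_3|W).
$$
Then
$$
I(g_1;h_1\,|\,\Gamma_3,W)\le5\sigma\log p .
$$
\end{proposition}
\begin{proof}
Both sides are averages over the values of $W$, so we may assume that $W$
is constant. Write $H_i=H(\Gamma_i)$. Any two of the $\Gamma_i$ determine
the third, so all three pairs have the same entropy, $H_{12}$, and
\begin{equation}\label{eq_sigma}
\sigma=2(H_1+H_2+H_3)-3H_{12}.
\end{equation}

We now follow the proof of the entropy Balog--Szemer\'edi--Gowers lemma
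(\cite{Tao}, \cite[Lemma~A.2]{GGMT}). Let $(\Gamma_1',\Gamma_2')$ be a
conditionally independent copy of $(\Gamma_1,\Gamma_2)$ given $\Gamma_3$.
These four variables have joint entropy $2H_{12}-H_3$, and
$$
\Gamma_1-\Gamma_1'=\Gamma_2'-\Gamma_2,\qquad
\Gamma_1-\Gamma_2'=\Gamma_1'-\Gamma_2 .
$$
Each of these two differences is thus a function of two of the four
variables, and also a function of the other two. By \eqref{eq_submod},
each has entropy at most
$$
2H_1+2H_2-(2H_{12}-H_3)=\sigma+H(\Gamma_1|\Gamma_3).
$$
Since $\Gamma_1-\Gamma_2'=\Gamma_1+\Gamma_1'+\Gamma_3$, it follows that
for both signs
$$
H(\Gamma_1\pm\Gamma_1'\,|\,\Gamma_3)-H(\Gamma_1|\Gamma_3)\le\sigma .
$$
Apply Lemma~\ref{le_dilates} to the distribution of $\Gamma_1$ given
$\Gamma_3=z$, and average over $z$. The averages of $\delta(1)$ and
$\delta(-1)$ are at most $\sigma$, which gives the result.
\end{proof}

\section{Couplings by Rounding and by Carries}\label{se_couplings}

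This section contains the constructions behind all of our upper bounds.

\begin{lemma}[Rounding]\label{le_round}
Let $1\le N\le N'$ be integers, and $m\ge3$.
\begin{enumerate}
\item Uniform elements of $\Z_N$ and $\Z_{N'}$ have a coupling of error at
most $\log(N'/N)+2$.
\item $\dist\bigl(P_m(\Z_N),P_m(\Z_{N'})\bigr)\le m\log(N'/N)+4m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any coupling of uniform $u\in\Z_N$ and $u'\in\Z_{N'}$ has error
$\log(N'/N)+2H(u|u')$. For (1), take $u=\lfloor N\theta\rfloor$ and
$u'=\lfloor N'\theta\rfloor$ with $\theta$ uniform in $[0,1)$. Then
$|u/N-u'/N'|<1/N$, so $u'$ leaves at most two possibilities for $u$.

For (2), couple the pairs $(u_i,u_i')$ with $i<m$ in this way,
independently, and let $u_m,u_m'$ complete the two sums to zero. Then
$u_m/N$ and $u_m'/N'$ are at distance less than $(m-1)/N$ in $\R/\Z$, so
$u_m'$ leaves at most $2(m-1)$ possibilities for $u_m$. The error is at
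most $m\log(N'/N)+2(m-1)+2\log(2m-2)$, which implies (2).
\end{proof}

\begin{lemma}[Carries]\label{le_carry}
For $m\ge3$ and $k\ge0$,
$$
\dist\bigl(P_m(\F_p^k),P_m(\Z_{p^k})\bigr)\le2k\log(m-1).
$$
\end{lemma}
\begin{proof}
Let $(g_1,\ldots,g_m)$ be the first source. For $i<m$, let
$u_i\in\Z_{p^k}$ have the coordinates of $g_i$ as its digits in base $p$,
and let $u_m=-(u_1+\cdots+u_{m-1})$. Then $(u_1,\ldots,u_m)$ is the second
source, and only $i=m$ contributes to the error.

In each of the $k$ places, the sum of the digits of $u_1,\ldots,u_{m-1}$
is an integer in $[0,(m-1)p)$, and $g_m$ determines its residue modulo
$p$. These $k$ integers determine $u_m$, so $H(u_m|g_m)\le k\log(m-1)$.
Since $H(u_m)=H(g_m)$, we also have $H(g_m|u_m)=H(u_m|g_m)$.
\end{proof}

\begin{proposition}\label{pr_upper}
Let $X$ be an $\F_p$-linear source with $m$ variables.
\begin{enumerate}
\item For any coordinated source $X'$ we have $\Cost(X)\le\dist(X,X')$. In
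particular, $\Cost(X)\le\DC(X)\log p$.
\item If $X$ is the product of a coordinated source and $P_m(\F_p^D)$,
then $\Cost(X)\le2D\log(m-1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $q\ne p$ be a prime. In a coordinated source, use
Lemma~\ref{le_round}(1) to round the number of values of each $K_I$ up to
a power of $q$. This shows that every coordinated source, of any size, is
within
$$
c_q=m2^m(\log q+2)
$$
of an $\F_q$-linear source.

(1) The source $X^n$ is therefore within $n\dist(X,X')+c_q$ of an
$\F_q$-linear source, which proves the first claim. For the second, let
$E$ attain the minimum in the definition of $\DC(X)$. The subspaces
$\Span(E\cap A_i)\subset A_i$ give a coordinated source at distance at
most $\DC(X)\log p$ from $X$.

(2) Fix $k\ge1$ and a prime $q$ with $p^k<q<2p^k$. By the two lemmas,
$P_m(\F_p^k)$ is within $2k\log(m-1)+5m$ of $P_m(\F_q)$. Now $X^{kn}$ is
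the product of a coordinated source and $Dn$ copies of $P_m(\F_p^k)$, so
it is within
$$
Dn\bigl(2k\log(m-1)+5m\bigr)+c_q
$$
of an $\F_q$-linear source. Divide by $kn$, let $n\to\infty$, and then let
$k\to\infty$.
\end{proof}

\section{Proof of the Main Theorem Regarding Three Subspaces}
\label{se_three}

The difficulty in applying Proposition~\ref{pr_core} is that a coupling
may mix the parity factor of one source with the coordinated factor of the
other. We deal with this by conditioning on everything that two users
share, in either source.

\subsection{Isolating the Parity Factors}

Let $X,Y$ be as in Theorem~\ref{th_three}, fix a coupling, and use
Notation~\ref{no_ab}. By (F2) we may write
$$
X_i=\bigl(g_i,(K_I)_{I\ni i}\bigr),\qquad
Y_i=\bigl(h_i,(L_I)_{I\ni i}\bigr).
$$
Here $(g_1,g_2,g_3)$ is $P_3(G)$ with $G=\F_p^{\DC(X)}$, and
$(h_1,h_2,h_3)$ is $P_3(G')$ with $G'=\F_q^{\DC(Y)}$. Set
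$$
\Gamma_i=(g_i,h_i),\quad K=(K_I)_{|I|\ge2},\quad L=(L_I)_{|I|\ge2},\quad
W=(K,L).
$$
Any two of the $X_i$ are independent given $K$, and any two of the $Y_i$
are independent given $L$.

\begin{lemma}\label{le_isolate}
With $\sigma$ as in Proposition~\ref{pr_core}, we have
$$
\sigma\le\epsilon\qquad\mbox{and}\qquad
I(g_1;h_1\,|\,\Gamma_3,W)\ge\log|G|-\epsilon .
$$
\end{lemma}
\begin{proof}
Let $Z_i=(X_i,Y_i)$. Each component of $L$ is a function of $Z_1$ or of
$Z_2$. By the chain rule, conditioning on a function of one of its two
arguments cannot increase a mutual information. Hence
\begin{align*}
I(\Gamma_1;\Gamma_2|W)&\le I(Z_1;Z_2|K,L)\le I(Z_1;Z_2|K)\\
&\le I(X_1;X_2|K)+a_1+a_2=a_1+a_2 .
\end{align*}
Summing over the three pairs gives $\sigma\le2a$. Exchanging $X$ and $Y$
gives $\sigma\le2b$, and so $\sigma\le a+b=\epsilon$.

For the second claim, note that $(\Gamma_3,W)$ is a function of
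$(X_3,K,Y_3,L_{\{1,2\}})$, and that $g_1$ is uniform and independent of
$(X_3,K)$. By \eqref{eq_common} with $U=X_1$ and $V=X_2$, we have
$H(L_{\{1,2\}}|K)\le a_1+a_2$. Therefore
$$
H(g_1|\Gamma_3,W)\ge\log|G|-H(Y_3,L_{\{1,2\}}\,|\,X_3,K)\ge\log|G|-a .
$$
On the other hand, $Y_1$ and $(Y_2,Y_3)$ are independent given $(h_1,L)$.
Also $g_1=-g_2-g_3$ is a function of $X_1$ and a function of $(X_2,X_3)$.
So \eqref{eq_common} gives
$$
H(g_1|h_1,\Gamma_3,W)\le H(g_1|h_1,L)\le
H(g_1|Y_1)+H(g_1|Y_2,Y_3)\le b .
$$
Subtracting this inequality from the previous one proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th_three}}

\begin{proof}[Proof of Theorem~\ref{th_three}]
Take a coupling with $\epsilon=\dist(X,Y)$. Lemma~\ref{le_isolate} and
Proposition~\ref{pr_core} give
$$
\DC(X)\log p=\log|G|\le\epsilon+5\epsilon\log p\le6\epsilon\log p,
$$
which proves (1). Applying (1) to $X^n$ and using (F1) gives the lower
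bound in (2). The upper bound in (2) follows from (F2) and
Proposition~\ref{pr_upper}(2).

For (3), we first show that each coordinate of $v(X)-v(Y)$ is at most
$\epsilon$ in absolute value. By symmetry it suffices to bound it from
above. Lemma~\ref{le_isolate} gives
$\log|G|-\epsilon\le H(h_1)=\log|G'|$, which handles $v_0$. For
$I\ne\emptyset$ we have
$$
v_I(X)=H\bigl(X[A_I]\bigm|X[A^{I^c}]\bigr),
$$
since the right-hand side is additive over direct sums, vanishes for three
distinct lines in a plane, and equals $H(K_I)$ for a coordinated source.
Hence, by Lemma~\ref{le_lattice},
\begin{align*}
v_I(X)&\le H\bigl(X[A_I]\bigm|Y[B_I]\bigr)+v_I(Y)
+H\bigl(Y[B^{I^c}]\bigm|X[A^{I^c}]\bigr)\\
&\le b+v_I(Y)+a .
\end{align*}
Combining this with (1), for both $X$ and $Y$, we get
$\Delta\le(8+6+6)\epsilon$.

For the upper bound we couple the factors separately. By
Lemma~\ref{le_round}(1), the coordinated factors are at distance at most
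$$
\sum_{I\ne\emptyset}|I|\,\bigl(|v_I(X)-v_I(Y)|+2\bigr)
\le3\sum_{I\ne\emptyset}|v_I(X)-v_I(Y)|+24 .
$$
Pass from $P_3(G)$ to $P_3(G')$ by way of $P_3(\Z_{|G|})$ and
$P_3(\Z_{|G'|})$. By Lemmas~\ref{le_carry} and~\ref{le_round}(2), the
parity factors are at distance at most
$$
2\DC(X)+\bigl(3|v_0(X)-v_0(Y)|+12\bigr)+2\DC(Y).
$$
The sum of the two bounds is at most $3\Delta+36$.
\end{proof}

\begin{remark}
Lemma~\ref{le_isolate} does not use $p\ne q$. Taking $G'=0$ there shows
that a linear triple is at distance exactly $\DC(X)\log p$ from the
coordinated sources, even with non-linear couplings. So for $p\ge5$ and
$\DC(X)>0$, changing the characteristic of a triple is strictly cheaper,
per copy, than coordinating it.
\end{remark}

\section{From Three Subspaces to Any Number}\label{se_any}

To prove Theorem~\ref{th_any}, we bound the discoordination of $m$
subspaces by discoordinations of triples. Each $A_i$ will occur at most
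once in each triple, so that passing to a triple does not increase the
error of a coupling.

\subsection{A Reduction to Triples}

Triples of the following shape appear in J\'onsson's criterion for
distributivity \cite{Jon}, and the lemma can be viewed as a quantitative
form of that criterion.

\begin{lemma}\label{le_triples}
For any subspaces $A_1,\ldots,A_m$ of $\cU$ we have
$\DC(A_1,\ldots,A_m)\le m\kappa$, where
$$
\kappa=\sum_{k=1}^m\ \sum_{I\subset[k-1]}
\DC\bigl(A_I,\ A_k,\ A^{[k-1]\setminus I}\bigr).
$$
\end{lemma}
\begin{proof}
For disjoint $I,J\subset[m]$ let $\mu(I,J)=\dim(A_I)-\dim(A_I\cap A^J)$.
For $k\notin I\cup J$, (F3) gives
$$
\mu(I,J)-\mu(I\cup\{k\},J)-\mu(I,J\cup\{k\})=\DC(A_I,A_k,A^J).
$$
Sum this over all $k$ and all $I\subset[k-1]$, with
$J=[k-1]\setminus I$. The sum telescopes, and we obtain
\begin{equation}\label{eq_kappa}
\kappa=\dim(\cU)-\sum_{I\subset[m]}\mu(I,I^c).
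\end{equation}

For each $I\subset[m]$ choose a complement $V_I$ of $A_I\cap A^{I^c}$ in
$A_I$, so that $\dim(V_I)=\mu(I,I^c)$. We claim that
\begin{enumerate}
\item the subspaces $V_I$ are linearly independent; and
\item for each $i$, the subspace $A_i$ and the $V_I$ with $i\notin I$ are
linearly independent.
\end{enumerate}
For (1), suppose that $\sum_Iw_I=0$ with $w_I\in V_I$ not all zero. Choose
$I$ minimal under inclusion with $w_I\ne0$. Any other $I'$ with
$w_{I'}\ne0$ contains an element of $I^c$, so $w_{I'}\in A^{I^c}$. Hence
$w_I\in V_I\cap A^{I^c}=0$, a contradiction. The proof of (2) is the same:
the relation has one more term, lying in $A_i$, and $A_i\subset A^{I^c}$
when $i\notin I$.

Let $E$ be a union of bases of the $V_I$. By (1) it is linearly
independent, and by (2) and \eqref{eq_kappa},
$$
\dim(A_i)-|E\cap A_i|\le
\dim(\cU)-\sum_{I\not\ni i}\dim(V_I)-\sum_{I\ni i}\dim(V_I)=\kappa .
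$$
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th_any}}

\begin{proof}[Proof of Theorem~\ref{th_any}]
Take a coupling with $\epsilon=\dist(X,Y)$. Consider one of the fewer than
$2^m$ terms of $\kappa$, and let $J=[k-1]\setminus I$. If $I=\emptyset$,
then $A_I=\cU$, and the term vanishes by (F3) and the dimension formula.
Otherwise our coupling induces a coupling of the linear sources
$$
\bigl(X[A_I],\,X[A_k],\,X[A^J]\bigr)\quad\mbox{and}\quad
\bigl(Y[B_I],\,Y[B_k],\,Y[B^J]\bigr).
$$
Since $I,\{k\},J$ are disjoint, Lemma~\ref{le_lattice} shows that its
error is at most $\epsilon$. By Theorem~\ref{th_three}(1), the term is at
most $6\epsilon$. So $\kappa\le6\cdot2^m\epsilon$, and
Lemma~\ref{le_triples} gives the first claim.

Applying this claim to $X^n$ and using (F1) gives the lower bound on
$\Cost(X)$. The upper bound is Proposition~\ref{pr_upper}(1).
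\end{proof}

\begin{example}\label{ex_exponential}
Let $m\ge3$, $r=\lfloor(m-1)/2\rfloor$, and $w=\binom{m-1}{r}$. Let $\cU$
be the $\F_2$-vector space with a basis vector $e_I$ for each $r$-element
subset $I\subset[m-1]$. For $i<m$ let $A_i=\Span\{e_I: i\in I\}$, and let
$A_m$ consist of the vectors whose coordinates sum to zero.

Replacing $A_m$ by $\cU$ gives a coordinated source at distance at most
$1$, so $\Cost(X)\le1$ by Proposition~\ref{pr_upper}(1). On the other
hand, a nonzero vector that lies in $r$ of $A_1,\ldots,A_{m-1}$ is some
$e_I$, and it lies in no further $A_i$. So every nonzero vector lies in at
most $r$ of the $m$ subspaces. Since $\sum_i\dim(A_i)=rw+w-1$, we get
$\DC(X)\ge w-1$.
\end{example}

\section{An Exact Formula for Sources with Many Check Sets}\label{se_check}

With many check sets there are many triples to which
Proposition~\ref{pr_core} applies. We will find one whose $\sigma$ is much
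smaller than the error of the coupling. The resulting bound has
coefficient exactly $1$ in front of $b$, which is what makes an exact
formula possible.

\subsection{Syndromes}

For a linear source $X$, given by $A_1,\ldots,A_m$ and $s\in\cU^*$, let
$$
R=\{(r_1,\ldots,r_m)\in A_1\times\cdots\times A_m:\ r_1+\cdots+r_m=0\},
\qquad G=R^* .
$$
For $S\subset[m]$, the {\em syndrome} $g_S$ is the random element of $G$
given by
$$
g_S(r)=s\Bigl(\sum_{i\in S}r_i\Bigr).
$$

\begin{lemma}\label{le_syndrome}
The syndromes of a linear source have the following properties.
\begin{enumerate}
\item $g_S$ is a function of $(X_i)_{i\in S}$, and
$g_{S\cup S'}=g_S+g_{S'}$ for disjoint $S,S'$.
\item $g_S$ is equivalent to $X[A^S\cap A^{S^c}]$.
\item If any $m-1$ of the $A_i$ are linearly independent, and
$\emptyset\ne S\ne[m]$, then $g_S$ is uniform in $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) is immediate. The map $r\mapsto\sum_{i\in S}r_i$ takes $R$ onto
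$A^S\cap A^{S^c}$, which gives (2). If $r$ is in its kernel, then the
$r_i$ sum to zero over $S$ and over $S^c$. Under the hypothesis of (3)
this forces $r=0$. So the map $R\to\cU$ is injective, and its dual,
$s\mapsto g_S$, is surjective.
\end{proof}

\subsection{A Dyadic Pigeonhole Argument}

\begin{proposition}\label{pr_dyadic}
Let $X$ be an $\F_p$-linear source with $t\ge3$ variables, any $t-1$ of
which are independent. Set
$$
D=\sum_{i=1}^t\dim(A_i)-\dim\bigl(A^{[t]}\bigr),\qquad
\ell=\lfloor\log(t-1)\rfloor .
$$
Then any coupling of $X$ with an $\F_q$-linear source $Y$, where
$q\ne p$, satisfies
$$
D\log p\le b+\frac{30\log p}{\ell}\,a .
$$
\end{proposition}
\begin{proof}
Let $g_S\in G$ and $h_S\in G'$ be the syndromes of $X$ and $Y$, and set
$\Gamma_S=(g_S,h_S)$. We have $\log|G|=D\log p$. By
Lemmas~\ref{le_syndrome}(2) and~\ref{le_lattice},
\begin{equation}\label{eq_syndromes_close}
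H(h_S|g_S)\le a,\qquad H(g_S|h_S)\le b .
\end{equation}
So by Lemma~\ref{le_syndrome}(3), every nonempty proper subset $S$ of
$[t]$ has
\begin{equation}\label{eq_window}
\log|G|\le H(\Gamma_S)\le\log|G|+a .
\end{equation}

Let $T=[2^\ell]$, which is a proper subset of $[t]$, and bisect $T$
repeatedly into dyadic intervals. For $0\le j\le\ell$, let $f_j$ be the
average of $H(\Gamma_S)$ over the dyadic intervals $S$ of size $2^j$. For
$1\le j\le\ell$, call $(S,S')$ a {\em split of level $j$} if $S,S'$ are
the left and right halves of a dyadic interval of size $2^j$. Each split
gives a triple
$$
\Gamma_S,\quad\Gamma_{S'},\quad-\Gamma_{S\cup S'}
$$
with sum zero. By \eqref{eq_sigma}, the quantity $\sigma$ of
Proposition~\ref{pr_core} for this triple, with $W$ constant, is
$$
\sigma(S,S')=2H(\Gamma_{S\cup S'})-H(\Gamma_S)-H(\Gamma_{S'})
+3I(\Gamma_S;\Gamma_{S'}).
$$

Let $Z_S=(X_i,Y_i)_{i\in S}$, so that $\Gamma_S$ is a function of $Z_S$.
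The sum of $I(Z_S;Z_{S'})$ over all splits, of all levels, telescopes.
Since the $X_i$ with $i\in T$ are independent, we get
$$
\sum_{(S,S')}I(\Gamma_S;\Gamma_{S'})
\le\sum_{i\in T}H(X_i,Y_i)-H(Z_T)
\le\sum_{i\in T}\bigl(H(X_i,Y_i)-H(X_i)\bigr)\le a .
$$
Now average $\sigma(S,S')$ over the splits of level $j$, and sum over
$j=1,\ldots,\ell$. By the last inequality and \eqref{eq_window}, the
result is at most
$$
2(f_\ell-f_0)+3a\le5a .
$$
Hence some split has $\sigma=\sigma(S,S')\le5a/\ell$.

For this split we have
$I(g_S;\Gamma_{S\cup S'})\le I(\Gamma_S;\Gamma_{S\cup S'})\le\sigma$. So
by \eqref{eq_syndromes_close},
$$
I(g_S;h_S\,|\,\Gamma_{S\cup S'})
\ge H(g_S|\Gamma_{S\cup S'})-H(g_S|h_S)\ge\log|G|-\sigma-b .
$$
Proposition~\ref{pr_core} bounds the left-hand side by $5\sigma\log p$.
Therefore
$$
\log|G|\le b+6\sigma\log p\le b+\frac{30\log p}{\ell}\,a ,
$$
as claimed.
\end{proof}

\subsection{Proofs of Theorem~\ref{th_check} and Its Corollary}

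\begin{proof}[Proof of Theorem~\ref{th_check}]
A set that contains a check set is a check set. So we may assume that the
check sets $T_1,\ldots,T_t$ partition $[m]$.

Since $t\ge3$, any two indices lie outside some $T_j$, and so any two of
the $A_i$ intersect in $0$. Hence for any linearly independent $E$ we have
$\sum_i|E\cap A_i|\le\dim(A^{[m]})$, with equality when $E$ is a basis of
$A^{[m]}$ chosen from $\bigcup_iA_i$. It follows that
\begin{equation}\label{eq_redundancy}
\DC(X)=\sum_{i=1}^m\dim(A_i)-\dim\bigl(A^{[m]}\bigr).
\end{equation}

Take an optimal coupling of $X$ and $Y$. In both sources, merge the
variables of each $T_j$ into a single variable. This does not increase the
error. The merged version of $X$ is given by the subspaces
$A^{T_1},\ldots,A^{T_t}$, any $t-1$ of which are linearly independent.
Each $T_j$ is disjoint from a check set, so
$\dim(A^{T_j})=\sum_{i\in T_j}\dim(A_i)$. By \eqref{eq_redundancy}, the
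number $D$ in Proposition~\ref{pr_dyadic} is therefore $\DC(X)$. With
$\ell=\lfloor\log(t-1)\rfloor$, that proposition gives
$$
\DC(X)\log p\le\max\Bigl(1,\frac{30\log p}{\ell}\Bigr)\dist(X,Y),
$$
which is the stated bound on $\dist(X,Y)$. The source $X^n$ has the same
check sets as $X$, so the bound on $\Cost(X)$ follows from (F1).

Finally, if $t>2p^{30}$ then $\ell\ge30\log p$. So
$\Cost(X)\ge\DC(X)\log p$, and Proposition~\ref{pr_upper}(1) gives
equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co_parity}]
Every singleton is a check set of $P_m(\F_p)$, and the discoordination is
$1$ by \eqref{eq_redundancy}. Theorem~\ref{th_check} gives the lower
bound, and the two parts of Proposition~\ref{pr_upper} give the upper
bound.
\end{proof}

\section{Concluding Remarks}\label{se_conclusion}

We have not optimized the constants, and several questions remain open.

The first is the cost of the smallest example, two bits and their sum
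modulo $2$. Our theorems place it between $1/6$ and $1$.

For general sources with $m\ge4$, the two bounds of Theorem~\ref{th_any}
differ by a factor of $6m2^m\log p$. Example~\ref{ex_exponential} shows
that the lower bound is best possible up to a factor of $O(m^{3/2})$, and
Theorem~\ref{th_check} shows that the upper bound is attained for large
$m$. However, for fixed $m\ge4$ we do not know whether $\Cost(X)/\DC(X)$
is bounded independently of $p$, as it is for $m=3$. A natural test case
is $(x,\,y,\,x+y,\,x+\lambda y)$ for a typical $\lambda\in\F_p$.

The number of disjoint check sets that forces $\Cost(X)=\DC(X)\log p$ lies
between $\sqrt p$ and $2p^{30}+1$. It would be interesting to find the
correct exponent.

Finally, the source in Example~\ref{ex_exponential} is cheap because it is
close to a coordinated source, despite its large discoordination. We do
not know whether every $\F_2$-linear source is within
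$m^{O(1)}\Cost(X)$, per copy, of a coordinated one.

\end{document}
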